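# Learning AC⁰[p] with Persistently Noisy Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackson, Shamir and Shwartzman showed that DNF remains learnable under the uniform distribution when membership queries suffer persistent classification noise. We prove a quasi-polynomial analogue for all of $\mathrm{AC}^0[p]$, $p$ a fixed prime. The error may be quasi-polynomially small. The noise rate may be unknown and vary from point to point, provided it is at most $1/2-1/\mathrm{polylog}(n)$. The oracle may also be silent outside an arbitrary set of inverse quasi-polynomial density, in which case the target is learned on that set. The results hold for the uniform distribution and for every product distribution with sufficiently small atoms. They rest on a submodular "perimeter", built from Hilbert functions, which has two properties:

(1) Correcting a hypothesis toward a low-degree polynomial raises its perimeter by at most a small amount per corrected point.

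(2) The sets of small perimeter have small VC dimension.

Key words: Machine Learning, Membership Query, Persistent Noise, Constant-Depth Circuit, Hilbert Function, Submodular Minimization

## 1 Introduction

How much can be learned from a teacher who is often wrong and never changes an answer? This is the question posed by *persistent classification noise* [10]. The label of each point is flipped at random, once and for all, so repeating a membership query is useless. The learner is nevertheless asked for a hypothesis $h$ whose error $\mathbf D(h\ne f)$, measured against the noise-free target $f$, is far below the noise rate.

Jackson, Shamir and Shwartzman [11] asked how membership-query algorithms can be made to survive such noise. They extended Kearns' statistical queries [13] to functionals of two labels, compensated for the bias that noise introduces, and obtained a noise-tolerant learner for DNF. They also pointed out a difficulty in making the method efficient when the noise rate is variable and unknown.

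The reach of noise-free membership queries has since grown well beyond DNF. Carmosino, Impagliazzo, Kabanets and Kolokolova [3] gave a quasi-polynomial uniform-distribution learner for $\mathrm{AC}^0[p]$, the polynomial-size constant-depth circuits with AND, OR, NOT and $\mathrm{MOD}_p$ gates. Bias compensation is ill suited to this class. The class is approached through polynomials of polylogarithmic degree $d$ over $\mathbb F_p$, and the values of a random degree-$d$ polynomial over $\mathbb F_2$ at fewer than $2^{d+1}$ distinct points are independent. A useful functional must therefore read very many labels, and compensation can cost a constant factor for each.

The best published noise guarantee for $\mathrm{AC}^0[p]$ that we know is agnostic. The error is $\mathrm{polylog}(n)\cdot\mathrm{opt}$, where opt is the distance from the oracle to the class [4]. This says nothing at a constant noise rate. Sharper agnostic algorithms are known for other classes [9,12]. Reed–Muller codes of low degree can be decoded from random errors [20], but that result concerns exact polynomials. A circuit is only close to a polynomial, and the points where they differ are not random.

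The main contribution of this article is a quasi-polynomial algorithm that learns $\mathrm{AC}^0[p]$ to quasi-polynomially small error under persistent noise of unknown, variable rate at most $1/2-1/\mathrm{polylog}(n)$. It works under the uniform distribution, and under any product distribution whose atoms are quasi-polynomially small. Its queries are nonadaptive. The same algorithm copes with an oracle that answers only an inverse quasi-polynomial fraction of the queries, or that reports only such a fraction of the positive labels.

These results follow from one inequality, valid for *arbitrary* labels under a product distribution. For every circuit $c$ in the class, our randomized hypothesis satisfies

$$\mathrm{err}(h)\le \mathrm{err}(c)+\alpha\cdot\Pr[h\ne c]+\epsilon, \tag{1.1}$$

and the running time is exponential in $\alpha^{-4}\,\mathrm{polylog}(n/\alpha\epsilon)$. Two features of (1.1) matter.

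(1) The loss is proportional to the *disagreement* between $h$ and $c$. An error bound of $\mathrm{opt}+\alpha$, or even $(1+\alpha)\mathrm{opt}$, would leave a distance of order $\alpha$ to the target at a constant noise rate. In (1.1), a constant $\alpha$ already drives that distance down to $O(\epsilon)$.

(2) The inequality remains true, with the same $\alpha$, after any quasi-polynomially bounded reweighting of the distribution, provided the weights can be queried. This is what lets us use oracles that are almost always silent.

In Section 2 we define the perimeter and prove its two properties. In Section 3 we use it as a regularizer, to predict one label on a small cube from the others. In Section 4 we turn this predictor into a learner and describe the noise models. Section 5 gives the applications to circuits and states the limits of the method.

Several ingredients are borrowed. Counting dimensions after multiplying by a low-degree polynomial goes back to Razborov and Smolensky [18,23], and also underlies the decoder of [20]. Our use of standard monomials follows Nie and Wang [16]. Perimeter regularization comes from image denoising [5], and symmetric submodular regularizers were studied by Bach [2]. The query pattern is the Nisan–Wigderson design [17], used for learning in [3]. What is new here, to our knowledge, is the use of this particular perimeter, its two properties, and the resulting guarantee (1.1).

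## 2 Algebraic perimeter, smallness of dimension

Fix a prime $p$. All polynomials are over $\mathbb F_p$. A *Boolean polynomial* is one that takes only the values $0$ and $1$ on the Boolean cube. We write $c_0,C_0,C_1,C_2$ for positive absolute constants.

Let $V=\{0,1\}^m$ and $N=2^m$. For $U\subseteq V$, the *Hilbert function* $r_t(U)$ is the dimension of the space of functions on $U$ given by polynomials of degree at most $t$. Thus $r_t(U)=0$ for $t<0$, and $r_t(U)=|U|$ for $t\ge m$. Put

$$k_t=r_t(V)=\sum_{j\le t}\binom mj .$$

Equivalently, attach to each point the vector of values of all multilinear monomials of degree at most $t$. Then $r_t(U)$ is the rank of the vectors attached to $U$. The difference

$$r_t(B\mid A)=r_t(A\cup B)-r_t(A)$$

is the dimension of the space of restrictions to $B$ of the polynomials of degree at most $t$ that vanish on $A$. It lies between $0$ and $|B|$.

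For $B\subseteq S\subseteq V$, define the *perimeter* of $B$ in $S$ by

$$\psi_S(B)=\sum_{t=0}^m\big[r_t(B)+r_t(S\setminus B)-r_t(S)\big]
=\sum_{t=0}^m\big[r_t(B)-r_t(B\mid S\setminus B)\big]. \tag{2.1}$$

Each summand is the connectivity function of a linear matroid. Hence $\psi_S$ is submodular, satisfies $\psi_S(B)=\psi_S(S\setminus B)$, and can be evaluated in time polynomial in $N$. Each summand is also the dimension of the intersection of the spans of $B$ and of $S\setminus B$. So the summands are nonnegative, and

$$\psi_U(B\cap U)\le\psi_S(B)\qquad\text{for }U\subseteq S. \tag{2.2}$$

The first property says that a low-degree set behaves like a set of bounded curvature.

**Lemma 2.1** *Let $P$ be a Boolean polynomial of degree at most $K$ on $V$. Let $F\subseteq S\subseteq V$ and $B=\{v\in S\setminus F: P(v)=1\}$. Then*

$$\psi_S(F\cup B)-\psi_S(F)\le 2K|B|-\psi_S(B). \tag{2.3}$$

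PROOF. Let $F'=S\setminus(F\cup B)$, so that $P$ vanishes on $F'$. The left side of (2.3) equals

$$\sum_{t=0}^m\big[r_t(B\mid F)-r_t(B\mid F')\big].$$

Multiplying a polynomial by $P$ preserves its values on $B$, makes it vanish on $F'$, and raises its degree by at most $K$. Apply this first to the polynomials vanishing on $F$, and then to all polynomials. We get

$$r_t(B\mid F)\le r_{t+K}(B\mid S\setminus B),\qquad r_{t-K}(B)\le r_t(B\mid F').$$

All these ranks lie in $[0,|B|]$, so shifting the index by $K$ changes each sum over $t$ by at most $K|B|$. The left side of (2.3) is therefore at most

$$2K|B|+\sum_{t=0}^m\big[r_t(B\mid S\setminus B)-r_t(B)\big]=2K|B|-\psi_S(B).\qquad\square$$

The second property comes from the slow growth of Hilbert functions near degree $m/2$.

**Lemma 2.2** *(a) For every $U\subseteq V$, the ratio $r_t(U)/k_t$ is nonincreasing in $t\ge0$. In particular, it is at least $|U|/N$.*

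*(b) If $L\ge1$, $m\ge144L$ and $j\ge m/2-2\sqrt{mL}$, then $k_{j+1}\le(1+C_1\sqrt{L/m})\,k_j$.*

PROOF. (a) Order the monomials $x_A=\prod_{i\in A}x_i$ by $|A|$, breaking ties by $\sum_{i\in A}2^i$. Call a monomial *standard* if its restriction to $U$ is not a linear combination of earlier ones. Then $r_t(U)$ is the number of standard monomials of degree at most $t$.

Suppose $x_A$ is a combination of earlier monomials and $i\notin A$. Multiplying by $x_i$ expresses $x_{A\cup\{i\}}$ through monomials earlier than itself. So every divisor of a standard monomial is standard. If $s_j$ is the number of standard monomials of degree $j$, double counting gives $(j+1)s_{j+1}\le(m-j)s_j$. Thus the sequence $s_j/\binom mj$ is nonincreasing. So is $r_t(U)/k_t$, which is its average over $j\le t$ with weights $\binom mj$.

(b) We may assume $j<m$. Let $\nu=\lfloor\sqrt{m/L}\rfloor$. For $j-\nu<i\le j$ we have $i\ge m/2-3\sqrt{mL}\ge m/4$, and hence

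$$\binom m{i+1}\Big/\binom mi\le 1+\frac{m-2i}{i}\le1+24\sqrt{L/m}\le 1+\frac{24}{\nu}.$$

So $\binom m{j+1}\le e^{24}\binom mi$ for each of these $\nu$ values of $i$. It follows that $k_{j+1}-k_j\le e^{24}k_j/\nu$. $\square$

The lower bound in (a) is the inequality of Nie and Wang [16, Theorem 4.1], in its form for the cube. We need the monotonicity as well. For an integer $L\ge3$ put

$$\tau=2^{2-L},\qquad W=c_0\,\frac{\sqrt m}{L^{3/2}}. \tag{2.4}$$

**Lemma 2.3** *Let $m\ge C_0L$. Every $U\subseteq V$ with $|U|\ge\tau N$ has a subset $I$ with $\psi_U(I)\ge W|U|$.*

PROOF. Let $b=|U|/(4L)$, so that $b\ge4^{-L}N$. By Hoeffding's inequality, $k_t\ge b$ implies $t\ge m/2-\sqrt{mL}$. For such $t$, and $C_0$ large enough, Lemma 2.2(b) gives

$$k_t\le2k_{t-1},\qquad k_{t+j}\le\tfrac54k_t\quad\text{for } 0\le j\le \frac{\sqrt{m/L}}{5C_1}. \tag{2.5}$$

We remove bases from $U$ one after another, starting with $U_0=U$. For $i=0,\dots,L$, let $t_i$ be the least $t$ with $r_t(U_i)\ge b$. Choose $I_i\subseteq U_i$ with

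$$|I_i|=r_{t_i}(I_i)=r_{t_i}(U_i),$$

and put $U_{i+1}=U_i\setminus I_i$. Since $k_{t_i}\ge b$, Lemma 2.2(a) and (2.5) give

$$b\le|I_i|\le2r_{t_i-1}(U_i)<2b.$$

Inductively $|U_i|\ge|U|-2bi\ge|U|/2$ for $i\le L$, so every $t_i$ is defined. By Lemma 2.2(a), the ratios $\rho_i=|I_i|/k_{t_i}$ all lie in $[2^{1-L},1]$.

We claim that for some $i<L$,

$$r_{t_i}(U_{i+1})\ge|I_i|/2. \tag{2.6}$$

If (2.6) fails at $i$, then $r_{t_i}(U_{i+1})<b$. Therefore $t_{i+1}>t_i$, and Lemma 2.2(a) gives

$$\rho_{i+1}\le r_{t_i}(U_{i+1})/k_{t_i}<\rho_i/2.$$

Failure at every $i<L$ would give $\rho_L<2^{-L}$, which is impossible.

Fix $i$ satisfying (2.6). Let $I=I_i$ and $t=t_i+j$, with $j$ in the range of (2.5). Lemma 2.2(a) gives $r_t(U_i)\le\frac54|I|$, so

$$r_t(I)+r_t(U_i\setminus I)-r_t(U_i)\ge|I|+\tfrac12|I|-\tfrac54|I|\ge b/4.$$

The left side vanishes for $t\ge m$, so all these degrees $t$ occur in the sum (2.1). There are at least $\sqrt{m/L}/(5C_1)$ of them. With $c_0=1/(80C_1)$, inequality (2.2) gives $\psi_U(I)\ge\psi_{U_i}(I)\ge W|U|$. $\square$

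**Theorem 2.4** *Let $L\ge 3$, $m\ge C_0L$ and $S\subseteq V$. For every $\Psi\ge0$, the family $\{B\subseteq S:\psi_S(B)\le\Psi\}$ has VC dimension at most $\max(\tau N,\Psi/W)$. Moreover,*

$$\sum_{B\subseteq S}\exp\Big(-\frac{2L}{W}\,\psi_S(B)\Big)\le\exp(2\tau LN). \tag{2.7}$$

PROOF. Suppose that the family shatters $U$, with $|U|\ge\tau N$. The set $I$ of Lemma 2.3 equals $B\cap U$ for some member $B$. By (2.2), $W|U|\le\psi_U(I)\le\psi_S(B)\le\Psi$. This proves the first claim.

Sauer's lemma [21] says that a family of VC dimension at most $k$ on at most $N$ points has at most $\sum_{i\le k}\binom Ni$ members. Put $E=\tau LN\ge1$. For an integer $j\ge1$, the number of sets $B$ with $(j-1)\tau NW\le\psi_S(B)<j\tau NW$ is then at most

$$\sum_{i\le j\tau N}\binom Ni\le\tau^{-j\tau N}(1+\tau)^N\le(e/\tau)^{j\tau N}\le e^{jE}.$$

So the sum in (2.7) is at most $\sum_{j\ge1}e^{jE-2(j-1)E}\le2e^E\le e^{2E}$. $\square$

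Remark: Nothing was assumed about $S$. This is why the set of points at which the oracle answers can later be arbitrary.

## 3 Algebraic perimeter, prediction under noise

We describe an answer of the oracle by a number $w\in[-1,1]$. Its sign is the proposed label, its magnitude is a weight, and $0$ means silence. We take these numbers to be dyadic rationals, and suppress running-time factors polynomial in their bit length.

Fix $0<\alpha\le1/2$. For a competitor's value $c\in\{0,1\}$ and a prediction $h\in[0,1]$, define the *regret*

$$R(c,h,w)=(c-h)w-\alpha|c-h|\,|w|=|c-h|\,\big[(2c-1)w-\alpha|w|\big]. \tag{3.1}$$

It is affine in $h$, and

$$|R|\le2,\qquad |R(1,h,w)-R(0,h,w)|\le2. \tag{3.2}$$

Lowering $\alpha$ can only increase $R$, so for computational purposes we may take $1/\alpha$ to be an integer.

Given a word $w\in[-1,1]^V$ and a degree bound $K$, let $\lambda=\alpha/(8K)$ and consider the following experiment.

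(i) Independently for each $v\in V$, put $v$ in $S$ with probability $|w_v|$. For $v\in S$, let $y_v\in\{-1,1\}$ be the sign of $w_v$.

(ii) Independently, put each point of $S$ in a training set $T$ with probability $1/2$.

(iii) By a fixed deterministic algorithm, find a set $F\subseteq S$ minimizing

$$\lambda\,\psi_S(F)-\sum_{v\in F\cap T}y_v. \tag{3.3}$$

A submodular function on at most $N$ points can be minimized in polynomial time, given a way to evaluate it [22]. So the experiment takes time polynomial in $N$.

The procedure `Predict`$(w,u)$ runs the experiment with the point $u$ forced into $S\setminus T$, and outputs $1$ if $u\in F$ and $0$ otherwise. *It never reads $w_u$.* Let $H_u(w)$ be the probability that it outputs $1$.

**Theorem 3.1** *Let $0<\alpha,\epsilon\le1/2$, let $K\ge1$ be an integer, and suppose that*

$$L=\Big\lceil2\log_2\frac{512}{\alpha\epsilon}\Big\rceil,\qquad m\ge C_2\,\frac{K^2L^5}{\alpha^4}. \tag{3.4}$$

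*Then for every $w\in[-1,1]^V$ and every Boolean polynomial $P$ of degree at most $K$,*

$$\frac1N\sum_{u\in V}R\big(P(u),H_u(w),w_u\big)\le\epsilon. \tag{3.5}$$

PROOF. Run the experiment with no point forced. Put

$$B=\{v\in S\setminus F:P(v)=1\},\qquad Z=\sum_{v\in B\setminus T}(y_v-\alpha).$$

A point $u$ falls in $S\setminus T$ with probability $|w_u|/2$. Conditioned on this event, it lies outside $F$ with probability $1-H_u(w)$. Hence

$$\mathbf EZ=\frac12\sum_{u:P(u)=1}R(1,H_u(w),w_u). \tag{3.6}$$

We first bound the contribution of the training points of $B$. Compare the minimizer $F$ with $F\cup B$ in (3.3). Lemma 2.1 gives

$$\sum_{v\in B\cap T}y_v\le\lambda\big[\psi_S(F\cup B)-\psi_S(F)\big]\le\frac\alpha4|B|-\lambda\psi_S(B). \tag{3.7}$$

To pass to the other points of $B$, let $\xi_v=y_v-\alpha/2$ for $v\in S\setminus T$, and $\xi_v=-(y_v-\alpha/2)$ for $v\in T$. Checking the two kinds of points separately, we have

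$$Z=\sum_{v\in B\cap T}y_v+\sum_{v\in B}\xi_v-\frac\alpha2|B|.$$

By (3.7), therefore,

$$Z\le\max_{B'\subseteq S}\Big[\sum_{v\in B'}\xi_v-\frac\alpha4|B'|-\lambda\psi_S(B')\Big]. \tag{3.8}$$

Now condition on $S$. The $\xi_v$ are then independent, symmetric and bounded by $2$ in magnitude. Let $\theta=\alpha/8$. For each fixed $B'$,

$$\mathbf E\exp\Big(\theta\sum_{v\in B'}\xi_v\Big)\le\exp(2\theta^2|B'|)=\exp\Big(\theta\,\frac\alpha4|B'|\Big).$$

For $C_2$ large enough, (3.4) gives both $m\ge C_0L$ and $\theta\lambda=\alpha^2/(64K)\ge2L/W$. Exponentiate (3.8), replace the maximum by a sum, and apply Theorem 2.4:

$$\mathbf E\big[e^{\theta Z}\mid S\big]\le\sum_{B'\subseteq S}e^{-\theta\lambda\psi_S(B')}\le e^{2\tau LN}.$$

Since $L2^{-L}\le2\cdot2^{-L/2}\le\alpha\epsilon/256$, Jensen's inequality yields

$$\mathbf EZ\le\frac{2\tau LN}{\theta}=\frac{64\,L2^{-L}}{\alpha}\,N\le\frac{\epsilon N}4 .$$

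By (3.6), the points with $P(u)=1$ contribute at most $\epsilon/2$ to (3.5).

Finally, the perimeter is symmetric, so $S\setminus F$ minimizes (3.3) when $y$ is replaced by $-y$. The argument above used nothing about how the minimizer is chosen. Applied to $S\setminus F$, $-y$ and $1-P$, it shows that the points with $P(u)=0$ also contribute at most $\epsilon/2$. $\square$

The right side of (3.8) is an offset Rademacher process, as in [14]. The term $-\psi_S(B)$ in Lemma 2.1 is what makes it small. It charges a complexity penalty to the *set of mistakes* itself, however small that set may be.

## 4 High order queries, persistent noise models

Let $X=\{0,1\}^n$, $n\ge2$, and let $\mathbf D$ be a product distribution on $X$. The learner need not know $\mathbf D$, but it can draw unlabeled points from it. Constants in $O(\cdot)$ may depend on $p$.

We first convert `Predict` into a learner for a fixed, arbitrary oracle. Each prediction will combine up to $2^m-1$ correlated answers, where the functionals of [11] combine two.

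**Theorem 4.1** *Let $d\ge1$ and $0<\alpha,\epsilon,\delta\le1/2$. There is an algorithm which, given samples from a product distribution $\mathbf D$ and nonadaptive queries to any $g:X\to[-1,1]$, outputs $h:X\to[0,1]$ with the following property. With probability at least $1-\delta$, every Boolean polynomial $P$ of degree at most $d$ satisfies*

$$\mathbf E_{x\sim\mathbf D}\,R\big(P(x),h(x),g(x)\big)\le\epsilon. \tag{4.1}$$

*The running time, and the time to evaluate $h$ without further queries, are at most*

$$\exp\Big(O\Big(\alpha^{-4}d^2\log^2n\,\log^5\frac1{\alpha\epsilon}\Big)\Big)\cdot\log\frac2\delta. \tag{4.2}$$

PROOF. Let $\ell=\lceil\log_pn\rceil$, $q=p^\ell$ and $K=d(p-1)\ell$. Let $m$ be the least integer allowed by (3.4) for accuracy $\epsilon/2$. Choose distinct $a_1,\dots,a_n\in\mathbb F_q$, and put

$$\phi_j(v)=v_1+v_2a_j+\dots+v_ma_j^{m-1}\in\mathbb F_q,\qquad v\in V.$$

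A nonzero polynomial of degree less than $m$ has fewer than $m$ roots. So for $u\ne v$, we have $\phi_j(u)=\phi_j(v)$ for fewer than $m$ indices $j$.

A *seed* $z$ is an array of bits $z_{a,j}$, for $a\in\mathbb F_q$ and $1\le j\le n$, whose rows are independent draws from $\mathbf D$. Because $\mathbf D$ is a product distribution, all its entries are independent. The seed maps $V$ into $X$ by

$$z(v)=\big(z_{\phi_1(v),1},\dots,z_{\phi_n(v),n}\big).$$

For fixed $z$, each coordinate of $z(v)$ is a function of $\ell$ linear forms in $v$ over $\mathbb F_p$, and so has degree at most $(p-1)\ell$. Hence $v\mapsto P(z(v))$ is a Boolean polynomial of degree at most $K$.

To build a *basic hypothesis* $h_0$, draw a seed $z$, a uniform $u\in V$, and the coins of `Predict`. For $x\in X$, let $z^x$ be the seed obtained by overwriting $z_{\phi_j(u),j}$ with $x_j$ for each $j$. Thus $z^x(u)=x$. Define $h_0(x)$ to be the output of `Predict`$(w,u)$, with the chosen coins, on the word $w_v=g(z^x(v))$.

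Only the entries $w_v$ with $v\ne u$ are read. For each such $v$, the point $z^x(v)$ depends on fewer than $m$ bits of $x$. So at most $4^m$ queries, determined by $z$ and $u$, supply every value of $g$ that $h_0$ will ever need. We make these queries in advance and store the answers.

If $x\sim\mathbf D$, then $z^x$ is distributed as a fresh seed, and is independent of $u$ and of the coins. Since $R$ is affine in the prediction, Theorem 3.1 gives

$$\mathbf E_{h_0}\mathbf E_x\,R\big(P(x),h_0(x),g(x)\big)
=\mathbf E_z\,\frac1N\sum_{u\in V}R\big(P(z(u)),H_u(g\circ z),g(z(u))\big)\le\frac\epsilon2 .$$

Let $h$ be the average of $J$ independent basic hypotheses. By affinity, (3.2) and Hoeffding's inequality, (4.1) fails for a fixed $P$ with probability at most $\exp(-J\epsilon^2/32)$. There are at most $p^{(n+1)^d}$ choices of $P$, so it suffices to take

$$J=\big\lceil32\epsilon^{-2}\big((n+1)^d\ln p+\ln(1/\delta)\big)\big\rceil.$$

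The total cost is $2^{O(m)}\log(2/\delta)$, which is (4.2). $\square$

We now let the oracle be random. A *persistent oracle* for a target $f:X\to\{0,1\}$ is a function $g:X\to[-1,1]$ whose values are drawn independently, once, before learning begins. Their laws may depend arbitrarily on $x$ and $f$. The *signal* at $x$ is

$$\gamma(x)=(2f(x)-1)\,\mathbf E\,g(x).$$

For $0<\beta\le1$, call the oracle *$\beta$-reliable* if

$$\gamma(x)\ge\beta\,\mathbf E|g(x)|\qquad\text{for all }x. \tag{4.3}$$

The learner is told only $\beta$. This definition covers the following three models.

Model I: Variable rate. The label of $x$ is flipped with an unknown probability $\eta(x)\le\eta<1/2$. This is the persistent form of Massart noise [15], and it contains the persistent model of [10,11]. Encode the answers as $\pm1$. Then $\beta=1-2\eta$ and $\gamma(x)\ge1-2\eta$.

Model II: Noisy and incomplete. An arbitrary unknown set $A\subseteq X$ is fixed in advance, and the oracle is silent outside $A$. Each point of $A$ is answered with probability at least $\kappa$. An answer, when given, is wrong with probability at most $\eta<1/2$. Encode silence as $0$. Then $\beta=1-2\eta$, and $\gamma(x)\ge\kappa(1-2\eta)$ on $A$. The case $A=X$, $\eta=0$ contains the incomplete oracle of Angluin and Slonim [1].

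Model III: Asymmetric. The oracle reports the label $1$ with probability at least $\pi_1$ where $f=1$, and with probability at most $\pi_0<\pi_1$ where $f=0$. The bounds $\pi_0,\pi_1$ are known. Let $g(x)$ be the reported label minus $\bar\pi=(\pi_0+\pi_1)/2$. If $1$ is reported at $x$ with probability $\pi$, then $\gamma(x)=|\pi-\bar\pi|$ and $\mathbf E|g(x)|\le\pi+\bar\pi$. So $\gamma(x)\ge(\pi_1-\pi_0)/2$, and we may take $\beta=(\pi_1-\pi_0)/(4\pi_1)$.

In Models II and III the signal can be tiny while $\beta$ stays constant.

Persistence forces some restriction on $\mathbf D$, since a wrong label on a single heavy point may be impossible to correct. As observed in [11], it also rules out arbitrarily small $\delta$. Condition (4.4) below takes care of both.

**Theorem 4.2** *Let $0<\epsilon,\delta\le1/2$ and let $\mathbf D$ be a product distribution. Suppose that $\mathbf D(f\ne P)\le\epsilon/64$ for some Boolean polynomial $P$ of degree at most $d$, and let $g$ be a $\beta$-reliable persistent oracle for $f$. There is a nonadaptive algorithm, running in time*

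$$M=\exp\Big(O\Big(\beta^{-4}d^2\log^2n\,\log^5\frac2{\beta\epsilon}\Big)\Big)\cdot\log\frac2\delta,$$

*with the following guarantee. If*

$$\max_x\mathbf D(x)\le\frac{\epsilon}{16M}, \tag{4.4}$$

*then with probability at least $1-\delta$, over the oracle and the algorithm, its output $h^*:X\to\{0,1\}$ satisfies*

$$\sum_{x:\,h^*(x)\ne f(x)}\mathbf D(x)\,\gamma(x)\le\epsilon. \tag{4.5}$$

PROOF. Run the algorithm of Theorem 4.1 with $\alpha=\beta/2$, accuracy $\epsilon/32$ and confidence parameter $\delta/2$. Let $h^*(x)=1$ exactly when $h(x)\ge1/2$. We may assume $M\ge32\ln(2/\delta)/\epsilon$. Put

$$G(x)=(2f(x)-1)g(x)-\alpha|g(x)|,\qquad \omega(x)=\mathbf D(x)\,|f(x)-h(x)|.$$

Each $G(x)$ ranges in an interval of length $2$, and (4.3) gives $\mathbf EG(x)\ge\gamma(x)/2$.

Theorem 4.1 holds for every realization of $g$. By (3.1) and (3.2), with probability at least $1-\delta/2$,

$$\sum_x\omega(x)G(x)=\mathbf E_{x\sim\mathbf D}\,R\big(f(x),h(x),g(x)\big)\le\frac\epsilon{32}+\frac{2\epsilon}{64}=\frac\epsilon{16}. \tag{4.6}$$

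It remains to replace $G$ by its expectation. Let $Q$ be the set of queried points. By (4.4),

$$\sum_{x\in Q}\omega(x)\big[\mathbf EG(x)-G(x)\big]\le2\,\mathbf D(Q)\le\frac\epsilon8. \tag{4.7}$$

The set $Q$ is independent of $g$. Condition on the algorithm's samples and coins, and on the values of $g$ on $Q$. This fixes $h$, while the values of $g$ outside $Q$ remain independent with their original laws. Since $\sum_x\omega(x)^2\le\max_x\mathbf D(x)$, Hoeffding's inequality gives

$$\Pr\Big\{\sum_{x\notin Q}\omega(x)\big[\mathbf EG(x)-G(x)\big]>\frac\epsilon{16}\Big\}
\le\exp\Big(-\frac{(\epsilon/16)^2}{2\max_x\mathbf D(x)}\Big)\le e^{-\epsilon M/32}\le\frac\delta2. \tag{4.8}$$

Combining (4.6)–(4.8), with probability at least $1-\delta$ we have $\sum_x\omega(x)\gamma(x)/2\le\epsilon/4$. The signal is nonnegative, and $\omega(x)\ge\mathbf D(x)/2$ wherever $h^*\ne f$. This gives (4.5). $\square$

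## 5 Applications

We now apply the general theorems to circuits. The only fact about circuits that we need is recalled first.

### 5.1 The polynomial approximation

Let $\mathcal C$ be the class of circuits on $n$ inputs, of constant depth $\Delta$ and size at most $s\ge n$, with NOT gates and unbounded fan-in AND, OR and $\mathrm{MOD}_p$ gates. The approximation theorem of Razborov and Smolensky [18,23] states the following. For every $c\in\mathcal C$, every distribution $\mathbf D$ and every $0<\epsilon\le1/2$, there is a Boolean polynomial $P$ with

$$\mathbf D(c\ne P)\le\epsilon,\qquad\deg P\le\big((p-1)\lceil\log_2(s/\epsilon)\rceil\big)^\Delta. \tag{5.1}$$

All running times below have the form

$$M(\beta,\epsilon)=\exp\Big(C\,\beta^{-4}\log^{2\Delta+7}\frac s{\beta\epsilon}\Big)\cdot\log\frac2\delta, \tag{5.2}$$

where $C$ is a large enough constant depending only on $p$ and $\Delta$. This is quasi-polynomial in $n$ whenever $s$, $1/\epsilon$ and $\log(1/\delta)$ are, and $\beta\ge1/\mathrm{polylog}(n)$.

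### 5.2 A noise-tolerant learner for $\mathrm{AC}^0[p]$

**Theorem 5.1** *Let $f\in\mathcal C$, let $\mathbf D$ be a product distribution, and let $0<\epsilon,\delta\le1/2$. For each row of the table there is an algorithm that uses unlabeled samples and nonadaptive queries, and runs in time $M$. If $\max_x\mathbf D(x)\le1/M$, its Boolean hypothesis $h^*$ meets the guarantee with probability at least $1-\delta$.*

| Persistent oracle | Time $M$ | Guarantee |
|---|---|---|
| Model I | $M(1-2\eta,\ \epsilon)$ | $\mathbf D(h^*\ne f)\le\epsilon$ |
| Model II | $M(1-2\eta,\ \kappa\epsilon)$ | $\mathbf D(\{h^*\ne f\}\cap A)\le\epsilon$ |
| Model III | $M(1-\pi_0/\pi_1,\ \pi_1\epsilon)$ | $\mathbf D(h^*\ne f)\le\epsilon$ |

PROOF. Section 4 gives, for each model, a value of $\beta$ and a lower bound $\gamma_0$ on the signal. The bound holds on $A$ in Model II, and everywhere in the other two models. Apply Theorem 4.2 with accuracy $\epsilon\gamma_0$, taking $d$ from (5.1) at error $\epsilon\gamma_0/64$. Dividing (4.5) by $\gamma_0$ gives the guarantee. For $C$ large enough, the tabulated $M$ exceeds the time bound of Theorem 4.2 by a factor of at least $16/(\epsilon\gamma_0)$. So $\max_x\mathbf D(x)\le1/M$ implies (4.4). $\square$

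For the uniform distribution, the condition on atoms reads $M\le2^n$. In the quasi-polynomial range it holds for all large $n$.

For example, polynomial-size circuits in $\mathcal C$ are learnable under the uniform distribution, to error $n^{-\log n}$ and in quasi-polynomial time, from an oracle that answers a random $n^{-\log n}$ fraction of the points and flips each answer with probability $0.49$. Suppose instead that the answered points form an arbitrary fixed set $A$ of that density. Replacing $\epsilon$ by $\epsilon\,\mathbf D(A)$ then gives the same accuracy under the uniform distribution on $A$.

### 5.3 Agnostic learning under reweighting

We can now state (1.1) precisely. Regard $h:X\to[0,1]$ as a randomized hypothesis that outputs $1$ with probability $h(x)$. For a labeling $y:X\to\{0,1\}$ and a distribution $\mu$, let $\mathrm{err}_\mu(h)=\mathbf E_\mu|h-y|$.

**Theorem 5.2** *Let $y$ be arbitrary, and let $0<\alpha,\epsilon,\delta\le1/2$. Let $\mu$ be any distribution with $\mu(x)\le\Lambda\,\mathbf D(x)$ for all $x$, where $\mathbf D$ is a product distribution. Suppose the learner can sample $\mathbf D$, query the ratio $\mu(x)/\mathbf D(x)$, and query $y$ on the support of $\mu$. Then in time $M(\alpha,\epsilon/\Lambda)$ it can output a randomized hypothesis $h$ such that, with probability at least $1-\delta$, every $c\in\mathcal C$ satisfies*

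$$\mathrm{err}_\mu(h)\le\mathrm{err}_\mu(c)+\alpha\,\mathbf E_\mu|h-c|+\epsilon. \tag{5.3}$$

PROOF. Let $g(x)=(2y(x)-1)\,\mu(x)/(\Lambda\mathbf D(x))$ on the support of $\mu$, and $g(x)=0$ elsewhere. Since $|h-y|-|c-y|=(c-h)(2y-1)$, we have

$$\Lambda\,\mathbf E_{\mathbf D}R(c,h,g)=\mathrm{err}_\mu(h)-\mathrm{err}_\mu(c)-\alpha\,\mathbf E_\mu|h-c|.$$

Put $\epsilon'=\epsilon/(5\Lambda)$. Round $g$ to within $\epsilon'$ and apply Theorem 4.1 with accuracy $\epsilon'$, taking $d$ from (5.1) at error $\epsilon'$. By (3.2), replacing the approximating polynomial by $c$ changes the expected regret by at most $2\epsilon'$. Undoing the rounding changes it by at most another $2\epsilon'$. Hence $\mathbf E_{\mathbf D}R(c,h,g)\le\epsilon/\Lambda$ for all $c\in\mathcal C$. $\square$

Since $\mathbf E_\mu|h-c|\le\mathrm{err}_\mu(h)+\mathrm{err}_\mu(c)$, inequality (5.3) implies

$$\mathrm{err}_\mu(h)\le(1+4\alpha)\min_{c\in\mathcal C}\mathrm{err}_\mu(c)+2\epsilon.$$

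Even this weaker consequence, in the case of uniform $\mu$, removes the polylogarithmic factor of [4].

### 5.4 Limits of the analysis

Our running time is exponential in a power of $1/(1-2\eta)$, whereas the DNF algorithm of [11] depends on it polynomially. Likewise, Theorem 5.2 does not give error $\mathrm{opt}+1/\mathrm{poly}(n)$ in quasi-polynomial time for arbitrary labels.

The cause is visible in Section 2. The perimeter separates degree-$K$ sets from generic ones only by a factor of about $\sqrt m/K$, while working on the cube costs $2^{O(m)}$. Razborov's bound on submodular complexity measures [19] suggests that changing the submodular function will not make this factor exponential in $m$. Exponentially small correlation bounds for low-degree polynomials have recently been proved [6], but we do not know how to turn them into a predictor for arbitrary words. If one could obtain even a weak agnostic learner from them, distribution-specific boosting [7] would be the natural next step.

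We also use membership queries and the product structure of $\mathbf D$ in an essential way, both in the proof of Theorem 4.1. The corresponding restrictions on the noise-free learner of [3] are discussed in [8].
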